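# Convergence of Subgraph Correction by a Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of the subgraph correction sampler of Liu, Kosut and Willsky for Gaussian Markov random fields is revisited. We give a short proof that the sampler is asymptotically exact, and we determine its exact rate. In suitable coordinates, each iteration adds two terms of the series $1+a+a^2+\cdots$ to the variance of each coordinate, and the target variance is $1/(1-a)$. The argument uses only the spectral theorem for symmetric matrices and elementary properties of Gaussian vectors.

## 1 Introduction and Background

A Gaussian Markov random field (GMRF) is specified by an information matrix $J\succ0$ and a potential vector $\mathbf h$. Its mean is $\boldsymbol\mu=J^{-1}\mathbf h$ and its covariance is $\Sigma=J^{-1}$. Liu, Kosut and Willsky [1] sample such a model by writing $J=J_{\mathcal T}-K$, where $J_{\mathcal T}$ is supported on a tractable subgraph, and repeatedly sampling the subgraph with a perturbed potential. Their main result, Proposition 1, states that the sample distribution converges to the target at a rate given by the spectral radius $\rho(J_{\mathcal T}^{-1}K)<1$.

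No proof is printed in [1], and the method is developed further in [2, 3]. The shortest earlier proof known to us specializes the theory of matrix splitting samplers of Fox and Parker [4]. That theory also underlies the recent analysis in [5], and it is related to data augmentation in [6]. The work closest to ours in method is that of Norton and Fox [7]. They unroll Gaussian autoregressions, and they diagonalize those whose coefficient matrices are functions of the target information matrix. Diagonalizations of Gaussian autoregressions appear earlier in [8, 9], and simultaneous diagonalization of two quadratic forms is classical [10, Sec. 7.6].

In this paper, we diagonalize the two halves of the splitting before doing anything else. Stability, the limit distribution and the exact rate can then all be read from one formula. The tools are standard, and our contribution is the resulting short proof.

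## 2 The Subgraph Correction Sampler

Let $\mathcal E$ be the edge set of the GMRF, and let $\mathcal T$ be any spanning subgraph, with edge set $\mathcal E_{\mathcal T}$. Writing $\boldsymbol\delta_i$ for the $i$-th coordinate vector, the splitting of [1] is

$$
K=\sum_{(i,j)\in\mathcal E\setminus\mathcal E_{\mathcal T}}\mathbf b_{ij}\mathbf b_{ij}^T,\qquad
\mathbf b_{ij}=\sqrt{|J_{ij}|}\,\big(\boldsymbol\delta_i-\operatorname{sgn}(J_{ij})\boldsymbol\delta_j\big),\qquad
J_{\mathcal T}=J+K. \tag{1}
$$

Thus $K\succeq0$ and $J_{\mathcal T}\succ0$. No other property of the subgraph will be used.

> **Algorithm 1** Subgraph correction [1]
>
> 1. Draw $\mathbf x^{(0)}\sim\mathcal N(D^{-1}\mathbf h,D^{-1})$, where $D$ is the diagonal of $J$.
> 2. For $t=0,1,2,\dots$:
>
>    (a) Draw an independent perturbation $\mathbf e^{(t+1)}\sim\mathcal N(0,K)$.
>
>    (b) Draw $\mathbf x^{(t+1)}$ from the Gaussian with information matrix $J_{\mathcal T}$ and potential vector $\mathbf h+K\mathbf x^{(t)}+\mathbf e^{(t+1)}$.

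Step 2(a) can be carried out as $\sum u_{ij}\mathbf b_{ij}$ with independent standard normal $u_{ij}$. (The edge vector printed in [1], $[\,|J_{ij}|\;\;J_{ij}\,]^T$, has a misprint in scale and sign. The vector $\mathbf b_{ij}$ gives the covariance $K$ that [1] prescribes.)

Since $\mathbf h=J_{\mathcal T}\boldsymbol\mu-K\boldsymbol\mu$, step 2(b) says that

$$
\mathbf x^{(t+1)}-\boldsymbol\mu=J_{\mathcal T}^{-1}\Big(K(\mathbf x^{(t)}-\boldsymbol\mu)+\mathbf f^{(t+1)}+\mathbf e^{(t+1)}\Big), \tag{2}
$$

where $\mathbf f^{(t+1)}\sim\mathcal N(0,J_{\mathcal T})$ is independent of $\mathbf e^{(t+1)}$ and of the past.

## 3 Theoretical Results

Let $\boldsymbol\mu^{(t)}$ and $\Sigma^{(t)}$ be the mean and covariance of $\mathbf x^{(t)}$. The *convergence factor* of a sequence of errors $E^{(t)}$ is
$$\lim_{t\to\infty}\|E^{(t+1)}\|/\|E^{(t)}\|,$$
taken to be $0$ if the errors eventually vanish. The norm is arbitrary.

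The "rate $\rho$" in Proposition 1 of [1] must be read as such a factor. Footnote 2 of [1] defines the rate on a different scale, as minus the logarithm of the covariance factor. We state the result on both scales.

**Proposition 1.** *Let $J\succ0$, let $\mathbf h$ and $\mathcal T$ be arbitrary, and put $\rho=\rho(J_{\mathcal T}^{-1}K)$. Run Algorithm 1 from its own initial distribution, or from any other with finite second moments.*

*(a) We have $\rho<1$, and $\mathbf x^{(t)}$ converges in distribution to $\mathcal N(\boldsymbol\mu,\Sigma)$.*

*(b) The convergence factors of $\boldsymbol\mu^{(t)}-\boldsymbol\mu$ and $\Sigma^{(t)}-\Sigma$ exist, and their exact values are given by (6) below. They are at most $\rho$ and $\rho^2$, with equality whenever $\boldsymbol\mu^{(0)}$ and $\Sigma^{(0)}$, respectively, avoid a certain affine hyperplane. The logarithmic rate is therefore always at least $-2\ln\rho$, with equality under the same condition on $\Sigma^{(0)}$.*

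*Proof.* (a) Let $U$ be an orthogonal matrix that diagonalizes $J_{\mathcal T}^{-1/2}KJ_{\mathcal T}^{-1/2}$, with eigenvalues $a_1\ge\dots\ge a_n$. Put $V=J_{\mathcal T}^{-1/2}U$ and $A=\operatorname{diag}(a_i)$. Then

$$
V^TJ_{\mathcal T}V=I,\qquad V^TKV=A,\qquad V^TJV=I-A. \tag{3}
$$

As $K\succeq0$ and $J\succ0$, we have $0\le a_i<1$. The first identity gives $V^{-1}J_{\mathcal T}^{-1}=V^T$, so $V^{-1}(J_{\mathcal T}^{-1}K)V=A$ and $\rho=a_1<1$.

In the coordinates $\mathbf y=V^{-1}(\mathbf x-\boldsymbol\mu)$, the target is $\mathcal N(0,(I-A)^{-1})$, and (2) becomes

$$
\mathbf y^{(t+1)}=A\mathbf y^{(t)}+V^T(\mathbf f^{(t+1)}+\mathbf e^{(t+1)}).
$$

By (3), the noise has covariance $I+A$. After $s$ further iterations it has been multiplied by $A^s$, so it has covariance $A^{2s}+A^{2s+1}$. Adding these independent contributions gives

$$
\boxed{\;\mathbf y^{(t)}\mid\mathbf y^{(0)}\ \sim\ \mathcal N\big(A^t\mathbf y^{(0)},\ I+A+A^2+\dots+A^{2t-1}\big).\;} \tag{4}
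$$

Since $0\le a_i<1$, this tends to $\mathcal N(0,(I-A)^{-1})$ for every $\mathbf y^{(0)}$. Averaging over $\mathbf y^{(0)}$ proves (a).

(b) Let $\mathbf m=\mathbb E\,\mathbf y^{(0)}$ and $C=\operatorname{Cov}(\mathbf y^{(0)})-(I-A)^{-1}$ be the initial errors. The tail missing from the series in (4) is $A^t(I-A)^{-1}A^t$, so

$$
\boldsymbol\mu^{(t)}-\boldsymbol\mu=V\big[a_i^t\,m_i\big]_i,\qquad
\Sigma^{(t)}-\Sigma=V\big[(a_ia_j)^t\,C_{ij}\big]_{ij}V^T. \tag{5}
$$

With $\max\emptyset=0$, the largest bases that occur are

$$
r_\mu=\max\{a_i: m_i\ne0\},\qquad r_\Sigma=\max\{a_ia_j: C_{ij}\ne0\}. \tag{6}
$$

Consider either error and its base $r$. If $r=0$, the error vanishes for $t\ge1$. Otherwise the error divided by $r^t$ has a nonzero limit, because $V$ is invertible. In both cases its convergence factor is $r$. Finally, $r_\mu\le\rho$ and $r_\Sigma\le\rho^2$, with equality off the hyperplanes $m_1=0$ and $C_{11}=0$, respectively. ∎

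Section 5 shows that the exception in (b) cannot be removed, even for the initial distribution of Algorithm 1. The two remaining results of [1], which bound $\rho$, also follow from (3).

**Proposition 2.** *If $J\succ0$, $K\succeq0$ and $J_{\mathcal T}=J+K$, then*

$$
\frac{\lambda_{\max}(K)}{\lambda_{\max}(K)+\lambda_{\max}(J)}\le\rho\le\frac{\lambda_{\max}(K)}{\lambda_{\max}(K)+\lambda_{\min}(J)}.
$$

*Proof.* Substituting $\mathbf x=V\mathbf y$ and rescaling gives

$$
\rho=\max_{\mathbf y\ne0}\frac{\mathbf y^TA\mathbf y}{\mathbf y^T\mathbf y}=\max_{\|\mathbf x\|_2=1}\frac{\mathbf x^TK\mathbf x}{\mathbf x^TK\mathbf x+\mathbf x^TJ\mathbf x}.
$$

The last quotient is nondecreasing in $\mathbf x^TK\mathbf x$ and nonincreasing in $\mathbf x^TJ\mathbf x$, which gives the upper bound. A top eigenvector of $K$ gives the lower bound. ∎

**Corollary 1.** *With $w(K)=\max_i\sum_j|K_{ij}|$, we have $\rho\le w(K)/(w(K)+\lambda_{\min}(J))$.*

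*Proof.* Reading the eigenvector equation $K\mathbf x=\lambda_{\max}(K)\mathbf x$ at an entry of $\mathbf x$ of largest modulus gives $\lambda_{\max}(K)\le w(K)$. Now apply Proposition 2. ∎

## 4 On the Comparison with Earlier Proofs

The general route applies Theorems 1 and 2 and Corollary 3 of [4] to (2), whose iteration matrix $G=J_{\mathcal T}^{-1}K$ is usually nonsymmetric. As we recall it, the analysis in [2, 3] is similar, combining a convergence criterion for splittings with a Lyapunov equation. The route has four separate ingredients, and we indicate what replaces each one.

**Stability.** The inequality $\rho(G)<1$ is a hypothesis of [4, Thm. 2]. It has to be supplied by a separate argument, such as the Householder–John theorem or a Rayleigh quotient estimate. Here it is the positivity of $I-A$ in (3).

**Existence of a Limit.** The proof of [4, Thm. 1] cites convergence theorems for deterministic and stochastic linear iterations. One can instead unroll the recursion, as in [7, Thm. 2.1], but this still uses the theorem that $\rho(G)<1$ forces the powers of a general matrix to decay geometrically. In (4), only powers of numbers in $[0,1)$ occur.

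**Identification of the Limit.** The general route has to verify that $J^{-1}$ solves the Lyapunov equation
$$X=GXG^T+J_{\mathcal T}^{-1}(J_{\mathcal T}+K)J_{\mathcal T}^{-1}.$$
We need no such identity and no check of stationarity. Formula (4) also explains why the perturbation has covariance $K$: the subgraph draws supply the even powers of $A$, and the perturbations supply the missing odd powers.

**The Rate.** The factor in [4] comes from the spectral radius formula for $t$-th roots of error norms. The definition in [1] concerns ratios of consecutive errors, and a root limit does not imply a ratio limit. Formula (5) gives the ratio limit directly, in every norm and for every initial distribution.

These savings come from the symmetry of the splitting. The theory in [4] also covers nonsymmetric splittings, such as that of the Gibbs sampler, which our argument does not.

## 5 Worked Examples

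Take four nodes with $J_{ii}=6$, with $J_{ij}=-1$ on the cycle $1$–$2$–$3$–$4$–$1$, and with $J_{13}=J_{24}=2$ on the chords. We use the initial distribution of Algorithm 1, so $\Sigma^{(0)}=I/6$. We take $\mathcal T$ to be either the cycle or the pair of chords. All the matrices involved share their eigenvectors, and the table lists their eigenvalues.

| Matrix | $(1,1,1,1)$ | $(1,0,-1,0)$ and $(0,1,0,-1)$ | $(1,-1,1,-1)$ |
|---|---|---|---|
| $J$ | $6$ | $4$ | $10$ |
| $\Sigma^{(0)}-\Sigma$ | $0$ | $-1/12$ | $1/15$ |
| $K$, cycle kept | $0$ | $4$ | $0$ |
| $J_{\mathcal T}^{-1}K$, cycle kept | $0$ | $1/2$ | $0$ |
| $K$, chords kept | $4$ | $2$ | $0$ |
| $J_{\mathcal T}^{-1}K$, chords kept | $2/5$ | $1/3$ | $0$ |

When the cycle is kept, $\rho=1/2$, and (5) gives $\|\Sigma^{(t)}-\Sigma\|_2=4^{-t}/12$ for $t\ge1$. The covariance factor is $\rho^2$. The logarithmic rate is $\ln4=-2\ln\rho$, which differs from $\rho$, so the two scales must be distinguished.

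When the chords are kept, $\rho=2/5$, but $\|\Sigma^{(t)}-\Sigma\|_2=9^{-t}/12$ for $t\ge1$. The initial distribution is already exact in the slowest direction, and the factor is $1/9<\rho^2$. Hence equality cannot be asserted for every model, while (6) holds in all cases.

## 6 Conclusion

This paper gave a short proof of the convergence theorem for subgraph correction. Once $J_{\mathcal T}$ and $K$ are diagonalized together, $t$ iterations of the sampler sum the first $2t$ terms of a geometric series for the target covariance. The sum of the series gives correctness, and the decay of its tail and of the initial state gives the exact rate. The argument treats a fixed subgraph, as does the theorem of [1]. Subgraphs that change between iterations need not share a diagonalizing basis.

## References

[1] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling GMRFs by subgraph correction," in *NIPS Workshop on Perturbations, Optimization, and Statistics*, 2012.

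[2] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling from Gaussian graphical models using subgraph perturbations," in *Proc. IEEE International Symposium on Information Theory*, 2013.

[3] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling from Gaussian Markov random fields using stationary and non-stationary subgraph perturbations," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[4] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, vol. 23, 2017. Results are numbered as in arXiv:1505.03512.

[5] Y. Kazashi, E. H. Müller, and R. Scheichl, "Multigrid Monte Carlo revisited: Theory and Bayesian inference," arXiv:2407.12149, version of February 2026.

[6] M. Vono, N. Dobigeon, and P. Chainais, "High-dimensional Gaussian sampling: A review and a unifying approach based on a stochastic proximal point algorithm," *SIAM Review*, vol. 64, 2022.

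[7] R. A. Norton and C. Fox, "Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals," arXiv:1610.00781, 2016.

[8] J. Goodman and A. D. Sokal, "Multigrid Monte Carlo method. Conceptual foundations," *Physical Review D*, vol. 40, 1989.

[9] P. Diaconis, K. Khare, and L. Saloff-Coste, "Gibbs sampling, exponential families and orthogonal polynomials," *Statistical Science*, vol. 23, 2008.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
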